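# Sharp Thresholds for Self-Consistent Missing Mass and Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Small samples from a discrete distribution tend to leave part of its support unobserved, and entropy estimators must compensate for this "missing mass." The SENECA estimator of McCabe and Huang (2026) does so by solving a fixed-point equation that depends on an estimate $\upsilon$ of the number of unobserved labels. For samples of size $n$, they prove uniqueness of the solution up to a cap on $\upsilon$ asymptotic to about $5.67n$, and weak consistency on finite supports when $\upsilon=o(n^2)$. We determine where both guarantees end. The uniqueness threshold is $\kappa^*n+O(1)$ for an explicit constant $\kappa^*\approx8.88$, and a closed-form cap improves on the earlier one at every sample size. No cap is needed for uniqueness when the share of singletons exceeds a level tending to $1/(1+e^2)$, and this constant is optimal. Finally, a cap guarantees strong consistency for every finite-entropy distribution on a countable support if and only if it is $O(n\log n)$.

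## 1 Introduction

When does a self-consistent estimate have only one possible value? And how large can its input become before it ceases to track the truth? Both questions arise for SENECA (McCabe & Huang, 2026), a small-sample entropy estimator with applications to biodiversity and to language model uncertainty. SENECA takes an estimate $\upsilon$ of the number of unobserved labels, solves a fixed-point equation for the missing mass, and uses the solution in a coverage-adjusted entropy formula.

To our knowledge, the only existing guarantees are those of McCabe and Huang. Their Theorems 1 and 2 give a unique solution when $1\le\upsilon\le B(n)$, where we set $B(n)=n/2$ for $n\in\{2,3\}$, and otherwise
$$
B(n)=\min\left(\frac{n(n-2)^2+n-2}{2n},\ \Big(\big(\tfrac{n+1}{n-1}\big)^{n-1}-e+1\Big)n\right).
$$
Their algorithm clips $\upsilon$ at this level. Their Theorem 3 gives convergence in probability when the support is finite and $\upsilon=o(n^2)$. These results do not say where uniqueness or consistency fails.

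**Our contributions.**

1. We give a **larger uniqueness region at every sample size** (Theorem 1) and locate the **uniqueness threshold up to an additive constant** (Theorem 2).
2. We show that samples with enough singletons have a **unique solution for every $\upsilon$**, with an asymptotically optimal condition (Theorem 3).
3. We prove **strong consistency under finite entropy alone** and show that $O(n\log n)$ is the **necessary and sufficient** order of the cap (Theorem 4). On finite supports, we find the exact multiple of $n^2$ at which an inconsistent solution appears (Theorem 5).

## 2 Background

**Entropy estimation.** Let $X^n$ consist of the first $n\ge2$ terms of an IID sequence $x_1,x_2,\dots$ from a distribution $P=\langle p_u\rangle$ on a countable set. The target is $\mathbb H(P)=-\sum_up_u\log p_u$. We write $N_u$ for the count of label $u$, $\hat p_u=N_u/n$ for its frequency, $D_n$ for the number of distinct observed labels, and $\Phi_j$ for the number of labels seen exactly $j$ times. Sums involving $\hat p_u$ run over observed labels.

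**Plugin entropy.** The plugin estimator is $\hat{\mathbb H}^{plugin}=-\sum_u\hat p_u\log\hat p_u$. Antos and Kontoyiannis (2001) proved that $\hat{\mathbb H}^{plugin}\to\mathbb H(P)$ almost surely whenever $\mathbb H(P)<\infty$. This is the only non-textbook result that we use without proof.

**Coverage-adjustment.** Given a missing mass estimate $m\in[0,1)$, put $q_u=(1-m)\hat p_u$ and
$$
\hat{\mathbb H}_m=-\sum_u\frac{q_u\log q_u}{1-(1-q_u)^n}.
$$
Chao and Shen (2003) introduced this estimator with the Good–Turing choice $m=\Phi_1/n$ (Good, 1953). Vu et al. (2007) proved its consistency under finite entropy variance by comparing it with the plugin estimator, a strategy that we also follow.

**Self-consistent missing mass.** For $\upsilon\ge1$, SENECA is $\hat{\mathbb H}_m$ with $m\in[0,1]$ solving
$$
\mu(m)=m,\qquad\text{where}\quad \mu(m)=\sum_uq_u(1-q_u)^n+m\Big(1-\frac m\upsilon\Big)^n. \tag{1}
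$$
Since $\mu$ is a polynomial with $\mu(0)\ge0$ and $\mu(1)<1$, the solutions form a nonempty finite subset of $[0,1)$.

## 3 Thresholds for the self-consistent missing mass

Auxiliary results for this section are proved in Appendix A.

### 3.1 Uniqueness

McCabe and Huang obtain their cap by showing that $\mu(m)/m$ decreases on all of $(0,1)$. We instead examine the slope only at solutions, where the equation itself constrains the sample. Call a solution $m\in(0,1)$ *critical* if $\mu'(m)\ge1$.

For $n\ge3$, define
$$
s_n=\frac{n+\sqrt{2n(n-1)}}{n-2},\qquad K_n=\frac{4(1+s_n/n)^n}{s_n^2-1},\qquad
\bar B(n)=\frac n2\Big(K_n+\sqrt{K_n^2-2\big(1-\tfrac1n\big)K_n}\Big),
$$
and set $\bar B(2)=2$.

**Theorem 1.** *If $n\ge2$ and $1\le\upsilon\le\bar B(n)$, then Eq. 1 has a unique solution for every sample of size $n$.*

*Proof.* Lemma 1(c) covers $n=2$. For $n\ge3$, Lemma 3 shows that a critical solution forces $\upsilon>n-1$ and
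$$
\upsilon^2-nK_n\upsilon+\tfrac12n(n-1)K_n>0.
$$
This quadratic is negative at $\upsilon=n-1$, because $K_n>3$ (Appendix A.2). Its larger root is $\bar B(n)$. Hence a critical solution forces $\upsilon>\bar B(n)$, and Lemma 1(a) applies. ∎

The cap $\bar B(n)$ grows like $8.73n$, approximately. The true threshold is slightly larger because label counts are integers. To state it, let
$$
T(m,\kappa)=\frac m{1-m}\big(1-e^{-m/\kappa}\big),\qquad a(m,\kappa)=\frac{\partial}{\partial m}\log T(m,\kappa),
$$
$$
\Psi(m,\kappa)=T\cdot\Big((6-a)e^{5(1-m)}+(a-5)e^{6(1-m)}\Big).
$$
Let $\kappa^*$ be the unique $\kappa\ge8$ for which $\min_{1/2\le m\le2/3}\Psi(m,\kappa)=1$. Lemma 4 shows that it exists and that $8.7<\kappa^*<8.9$. Numerically, $\kappa^*\approx8.88$.

**Theorem 2.** *Let $\upsilon^*(n)$ be the infimum of those $\upsilon\ge1$ for which Eq. 1 has more than one solution on some sample of size $n$. Then*
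$$
\upsilon^*(n)=\kappa^*n+O(1).
$$
*Moreover, for each $\varepsilon>0$ and all sufficiently large $n$, every $\upsilon\ge(\kappa^*+\varepsilon)n$ admits a sample with at least three solutions.*

*Proof.* The lower bound follows from Lemmas 1(a) and 5. The upper bound and the last assertion are Lemma 6. ∎

The samples in Lemma 6 have no singletons. The next result shows that a modest share of singletons rules out multiple solutions altogether. Define
$$
\rho_n=\Big(1+\big(\tfrac{n+1}{n-1}\big)^{n-1}\Big)^{-1},
$$
which decreases from $\rho_3=1/5$ to $1/(1+e^2)\approx0.119$.

**Theorem 3.** *If $n\ge3$ and $\Phi_1\ge\rho_nn$, then Eq. 1 has a unique solution for every $\upsilon\ge1$. Conversely, if $0\le\rho<1/(1+e^2)$ and $n$ is sufficiently large, then some sample with $\Phi_1\ge\rho n$ has at least three solutions for some $\upsilon\ge1$.*

*Proof.* Lemma 7 excludes critical solutions, so Lemma 1(a) gives uniqueness. The converse follows from Lemmas 8 and 1(b). ∎

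### 3.2 Consistency

Since solutions need not be unique, a consistency statement must specify which ones it covers.

**Theorem 4.**

*(a) Suppose $\mathbb H(P)<\infty$. Let $\upsilon_n\ge1$ be possibly data-dependent, and let $m_n$ be any corresponding solution of Eq. 1. If $\upsilon_nD_n/n^2\to0$ almost surely, then $\hat{\mathbb H}_{m_n}\to\mathbb H(P)$ almost surely. This condition holds for every such $P$ if $\upsilon_n\le f(n)$ with $f(n)=O(n\log n)$.*

*(b) Suppose $f\ge1$ is not $O(n\log n)$. Then there are a distribution with $0<\mathbb H(P)<\infty$ and deterministic $\upsilon_n\in[1,f(n)]$ such that, along a subsequence, $\hat{\mathbb H}_{m_n}\to0$ in probability for every choice of solutions $m_n$.*

*Proof.* Lemma 10 gives $D_n=o(n/\log n)$ almost surely, which proves the last sentence of (a). Lemma 9(b) then gives $m_n\to0$, and Lemma 9(a) gives $\hat{\mathbb H}_{m_n}-\hat{\mathbb H}^{plugin}\to0$. Strong consistency of the plugin estimator completes (a). Part (b) is Lemma 11. ∎

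On a finite support $D_n$ is bounded, so part (a) contains Theorem 3 of McCabe and Huang. In that setting we can say more. Define
$$
\Lambda(P)=\max_{\tau\ge0}\sum_u\tau p_ue^{-\tau p_u}.
$$

**Theorem 5.** *Let $P$ have finite support with at least two labels, and let $\upsilon_n\ge1$. Almost surely:*

*(a) If $\limsup\upsilon_n/n^2<1/\Lambda(P)$, then $\hat{\mathbb H}_{m_n}\to\mathbb H(P)$ for every choice of solutions.*

*(b) If $\upsilon_n/n^2\to\lambda\in(1/\Lambda(P),\infty)$, then $\hat{\mathbb H}_{m_n}\to0$ for the largest solution.*

*(c) If $\log\upsilon_n=o(n)$, then $\hat{\mathbb H}_{m_n}\to\mathbb H(P)$ for the smallest solution.*

*Proof.* By Lemma 12, $m_n\to0$ in (a) and (c), and $m_n\to1$ in (b). In case (b), Lemma 9(c) also gives $\log\frac1{1-m_n}=O(\log n)$. Each claim now follows from Lemma 9(a). ∎

## 4 Assessing the bounds

**The new cap is larger at every sample size.** For $n\ge3$ we have $K_n^2-2K_n>(K_n-2)^2$, so
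$$
\bar B(n)>(K_n-1)n. \tag{2}
$$
The sequence $K_n$ increases (Appendix A.2), with $K_3>3$, $K_4>4$, $K_{10}>6.8$ and $K_{100}>8.9$. Meanwhile $B(n)<3n$ for $4\le n\le9$, and $B(n)<5.7n$ for all $n$. Thus $\bar B(n)>B(n)$ for every $n\ge2$. Rounded values are shown below.

| $n$ | 2 | 3 | 5 | 10 | 20 | 50 | $n\to\infty$ |
|---|---|---|---|---|---|---|---|
| $B(n)$ | 1 | 1.5 | 4.8 | 32.4 | 99.6 | 269.1 | $5.67n$ |
| $\bar B(n)$ | 2 | 8.1 | 22.9 | 64.0 | 149.8 | 410.8 | $8.73n$ |

**Multiple solutions occur in small samples.** Take $n=10$, two labels seen five times each, and $\upsilon=80$. Then $\mu(0.5)-0.5\approx-0.0022$ and $\mu(0.7)-0.7\approx0.00017$. By Lemma 1(b) there are at least three solutions, so $64\le\upsilon^*(10)\le80$.

## 5 Application

One input considered by McCabe and Huang is the bias-corrected form of the estimator of Chao (1984),
$$
\upsilon=\max\Big(1,\frac{\Phi_1(\Phi_1-1)}{2(\Phi_2+1)}\Big).
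$$
It is large only when singletons are plentiful, so Theorems 1 and 3 complement each other.

**Corollary 1.** *With this $\upsilon$ and no upper clipping, Eq. 1 has a unique solution for every sample of size $2\le n\le1000$.*

*Proof.* By Theorems 1 and 3, we may assume that $n\ge3$, $\upsilon>1$ and $\Phi_1<\rho_nn$. Then $\upsilon\le\rho_n^2n^2/2$. For $n\le100$, this is at most $n^2/50\le2n$. For $100\le n\le1000$, we have $\rho_n<1/8$, so it is below $n^2/128<7.9n$. In both cases Ineq. 2 gives $\upsilon<\bar B(n)$. ∎

## 6 Discussion

### 6.1 Conclusion

Three scales of $\upsilon$ govern SENECA. Uniqueness for all samples ends at $\kappa^*n+O(1)$. Consistency for all finite-entropy distributions ends at order $n\log n$. For a fixed finite support, consistency of all solutions ends at $n^2/\Lambda(P)$. In particular, SENECA with either of the caps $B$ and $\bar B$ is well defined and strongly consistent whenever the entropy is finite.

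### 6.2 Limitations and future work

We do not identify the $O(1)$ term in Theorem 2. We have run no simulations, and we make no claim that a larger cap lowers the estimation error. Clipping may remain useful as regularization even where uniqueness does not require it.

## A Auxiliary results

### A.1 Solutions and their slopes

Throughout, let
$$
c=1-m,\qquad z=\frac m\upsilon,\qquad S(m)=\sum_u\hat p_u(1-c\hat p_u)^n,\qquad R(m)=1-(1-z)^n,
$$
so that $\mu(m)-m=cS-mR$. For $m\in(0,1)$, also let
$$
t=\frac cm,\qquad\beta=\frac{mR'(m)}{R(m)},\qquad A=1+(1+\beta)t.
$$
At any solution in $(0,1)$,
$$
R=tS\qquad\text{and}\qquad\mu'(m)-1=cS'-S-(1+\beta)R=cS'-AS. \tag{3}
$$

**Lemma 1.**

*(a) If $n\ge3$ and no solution is critical, then the solution is unique.*

*(b) There are at least three solutions if $\mu(m_1)<m_1$ and $\mu(m_2)>m_2$ for some $0<m_1<m_2<1$. In particular, this holds if $\mu'>1$ at a solution in $(0,1)$.*

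*(c) For $n=2$, every sample has a unique solution if and only if $\upsilon\le2$.*

*Proof.* (a) Zero is a solution only if $D_n=1$. In that case
$$
\mu(m)-m=(1-m)m^n-mR=-\frac{n}{\upsilon}m^2+O(m^3)\qquad(m\to0). \tag{4}
$$
Hence $\mu(m)-m$ is negative just to the right of every solution, and positive just to the left of every positive solution. Two consecutive solutions are therefore impossible.

(b) Apply the intermediate value theorem on $[0,m_1]$, $[m_1,m_2]$ and $[m_2,1]$.

(c) If $D_2=2$, then zero is not a solution, $cS/m=(m^{-1}+1-m-m^2)/4$ strictly decreases, and $R$ increases. So the solution is unique. If $D_2=1$, then
$$
\mu(m)-m=m^2\big(1-2/\upsilon-(1-\upsilon^{-2})m\big),
$$
which has a root in $(0,1)$ exactly when $\upsilon>2$. ∎

**Lemma 2.** *For $z\in[0,1]$,*
$$
\max\Big(\frac{nz}{1+(n-1)z},\ nz\big(1-\tfrac{n-1}2z\big)\Big)\le1-(1-z)^n\le nz.
$$
*For $m\in(0,1)$, we have $0\le1-\beta\le\min\Big(R,\frac{(n-1)z}{2(1-z)}\Big)$.*

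*Proof.* The first lower bound follows from $(1-z)^{n-1}(1+(n-1)z)\le1$. Next, write $1-(1-z)^n=zQ$, where $Q=\sum_{i=0}^{n-1}(1-z)^i$. The other two bounds follow from $1-iz\le(1-z)^i\le1$.

We have $\beta=n(1-z)^{n-1}/Q\ge(1-z)^{n-1}\ge1-R$. Differentiating $R=zQ$ also gives
$$
1-\beta=\frac z{1-z}\cdot\frac{\sum_ii(1-z)^i}{Q}.
$$
The last factor is an average of $0,\dots,n-1$ with decreasing weights, so it lies in $[0,(n-1)/2]$. ∎

### A.2 Results supporting uniqueness when $\upsilon\le\bar B(n)$

For $n\ge3$ and $t>0$, put $s=1+2t$ and
$$
G_n(t)=\frac{(1+s/n)^n}{t(1+t)}=\frac{4(1+s/n)^n}{s^2-1}.
$$
The derivative has the sign of $(1-2/n)s^2-2s-1$. Thus $G_n$ decreases until $s=s_n$ and increases afterwards, and its minimum is $K_n$. Because $(1+s/n)^n$ increases with $n$, so does $K_n$, from $K_3\approx3.08$ to
$$
K_\infty=\min_{t>0}\frac{e^{1+2t}}{t(1+t)}=2(\sqrt2-1)e^{1+\sqrt2}\approx9.263.
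$$

**Lemma 3.** *If $n\ge3$ and $m$ is critical, then $\upsilon>n-1$ and*
$$
G_n(t)\,\frac n\upsilon\Big(1-\frac{n-1}{2\upsilon}\Big)<1.
$$

*Proof.* By Eq. 3 and Jensen's inequality,
$$
AS\le cS'=n\Big(\sum_u\hat p_u(1-q_u)^{n-1}-S\Big)\le n\big(S^{1-1/n}-S\big).
$$
So $S(1+A/n)^n\le1$, or equivalently
$$
R\,(1+A/n)^n\le t. \tag{5}
$$

**Step 1: $\upsilon>n-1$.** Suppose not, and let $y=1/m=1+t$. Lemma 2 gives $A\ge y$ and $R\ge\frac{n}{(n-1)(y+1)}$. By the binomial theorem,
$$
\frac n{n-1}\Big(1+\frac yn\Big)^n\ge1+y+\frac{y^2}2+\frac{y^3}{18}=y^2-1+\frac{(y-5)^2(y+1)+3y+11}{18}>y^2-1.
$$
Hence $R(1+A/n)^n>y-1=t$, contradicting Ineq. 5.

**Step 2: $(1-z)(n+s)\ge n$.** Otherwise $z>s/(n+s)$, and Lemma 2 gives $R>s/(1+s)$. Since $(1+A/n)^n\ge1+A\ge2+t$, we would have
$$
R(1+A/n)^n>\frac{(1+2t)(2+t)}{2(1+t)}>t,
$$
again contradicting Ineq. 5.

**Step 3.** Let $\gamma=\frac{n-1}{2\upsilon}<\frac12$, and note that $A=s-(1-\beta)t$ and $zt=c/\upsilon$. Bernoulli's inequality, Lemma 2 and Step 2 give
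$$
\Big(1+\frac An\Big)^n\ge\Big(1+\frac sn\Big)^n\Big(1-\frac{n(1-\beta)t}{n+s}\Big)\ge\Big(1+\frac sn\Big)^n(1-\gamma c).
$$
Lemma 2 also gives $R\ge\frac{nm}\upsilon(1-\gamma m)$. Substitute both bounds into Ineq. 5, and use $m=1/(1+t)$ and $(1-\gamma c)(1-\gamma m)>1-\gamma$. ∎

### A.3 Results supporting the sharp threshold

Let $I=[1/2,2/3]$ and $\psi(\kappa)=\min_{m\in I}\Psi(m,\kappa)$. With $b(x)=x/(e^x-1)$,
$$
a(m,\kappa)=\frac1c+\frac{1+b(m/\kappa)}m .
$$
If $\upsilon=\kappa n$, then $R=1-e^{-m/\kappa}+O(1/n)$ and $\beta=b(m/\kappa)+O(1/n)$, uniformly for $m\in I$ and $\kappa\in[8,10]$. On that set, therefore,
$$
R/t=T+O(1/n),\qquad A/c=a+O(1/n). \tag{6}
$$

**Lemma 4.** *For $m\in I$ and $\kappa\ge8$, we have $5<a<6$, and $\sqrt\kappa\,\Psi(m,\kappa)$ decreases in $\kappa$. Moreover, $\psi(8.7)>1>\psi(8.9)$. In particular, $\kappa^*$ is well defined and lies in $(8.7,8.9)$.*

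*Proof.* The function $b$ strictly decreases from $b(0^+)=1$, while $b(x)+x/2=\frac x2\coth\frac x2$ increases. So $-\frac12\le b'\le0$ and $1-\frac x2\le b<1$. On $I$ we have $3+2\sqrt2\le\frac1c+\frac2m\le6$. It follows that $5<3+2\sqrt2-\frac1{2\kappa}\le a<6$.

With $x=m/\kappa$,
$$
\frac{\partial\log T}{\partial\log\kappa}=-b(x)\le-1+\frac1{2\kappa},\qquad 0\le\frac{\partial a}{\partial\log\kappa}=-\frac{xb'(x)}m\le\frac1{2\kappa}.
$$
The logarithmic derivative of $(6-a)e^{5c}+(a-5)e^{6c}$ with respect to $a$ is at most $e^c-1<1$. Hence $\partial\log\Psi/\partial\log\kappa\le-1+1/\kappa<-1/2$.

By convexity, $\Psi\ge Te^{ca}$. Using $1-e^{-x}\ge xe^{-x/2}$ and $ca\ge1+2t-c/(2\kappa)$, we get
$$
\Psi\ge K_\infty\,e^{-1/(2\kappa)}/\kappa,
$$
which exceeds $1$ at $\kappa=8.7$. At $(m,\kappa)=(0.6,8.9)$, direct evaluation gives $T<0.0978$ and $a<5.778$. So
$$
\Psi<0.0978\,(0.222e^2+0.778e^{2.4})<0.0978\cdot10.217<1.
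$$
Finally, $\psi$ is continuous and strictly decreasing. ∎

**Lemma 5.** *There is a constant $C$ such that, for all large $n$, a critical solution forces $\upsilon\ge\kappa^*n-C$.*

*Proof.* Let $m$ be critical and put $\kappa=\upsilon/n$. The proof of Theorem 1 gives $\upsilon>\bar B(n)$, so for large $n$ we may assume $8.7\le\kappa\le\kappa^*$.

We first show that $m\in I$, that is, $t\in[1/2,1]$. The minimizer of $G_n$ tends to $1/\sqrt2$, while $G_n(1/2)\to4e^2/3$ and $G_n(1)\to e^3/2$. So for large $n$ we have $G_n>9.8$ outside $[1/2,1]$. Since $\frac{9.8}{8.9}\big(1-\frac1{17.4}\big)>1$, Lemma 3 excludes such $t$.

Now define
$$
\pi_u=\frac{\hat p_u(1-q_u)^n}S,\qquad\xi_j=\frac j{1-cj/n}\quad(1\le j\le n),\qquad\phi(\xi)=\Big(1+\frac{c\xi}n\Big)^n.
$$
The $\pi_u$ sum to one, and $\phi(\xi_j)=(1-cj/n)^{-n}$. Hence
$$
\sum_u\pi_u\xi_{N_u}=\frac{S'}S,\qquad\sum_u\pi_u\phi(\xi_{N_u})=\frac1S.
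$$
Let $\ell$ be the increasing affine function that agrees with $\phi$ at $\xi_5$ and $\xi_6$. No $\xi_j$ lies strictly between these points, so convexity gives $\phi(\xi_j)\ge\ell(\xi_j)$ for all $j$. Criticality means $S'/S\ge A/c$. By Eqs. 3 and 6,
$$
1\ge S\,\ell(S'/S)\ge\frac Rt\,\ell(A/c)=\Psi(m,\kappa)+O(1/n).
$$
Here we used $\xi_j=j+O(1/n)$ and $\phi(\xi_j)=e^{cj}+O(1/n)$ for $j=5,6$, so the error term does not depend on the sample. Lemma 4 gives $\Psi(m,\kappa)\ge\sqrt{\kappa^*/\kappa}$. Therefore $\kappa\ge\kappa^*-O(1/n)$. ∎

**Lemma 6.**

*(a) For all large $n$, some sample has at least three solutions for some $\upsilon=\kappa^*n+O(1)$.*

*(b) For each $\varepsilon>0$ and all large $n$, every $\upsilon\ge(\kappa^*+\varepsilon)n$ admits a sample with at least three solutions.*

*Proof.* Fix $m_0\in I$ with $\Psi(m_0,\kappa^*)=1$. Given $\kappa$, evaluate $c,t,T,a,\Psi$ at $(m_0,\kappa)$. Suppose $\delta>0$ satisfies $a+\delta\le6$ and $\kappa\ge(1+\delta)^2\kappa^*$, and put
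$$
w_5=T(6-a-\delta)e^{5c},\qquad w_6=T(a+\delta-5)e^{6c}.
$$
These weights are nonnegative. Since $T(e^{6c}-e^{5c})\le Te^{5c}\le\Psi$, Lemma 4 gives
$$
w_5+w_6\le(1+\delta)\Psi\le(1+\delta)\sqrt{\kappa^*/\kappa}\le1.
$$
Build a sample with $\lfloor nw_j/j\rfloor$ labels of count $j$, for $j=5,6$. Assign the remaining $r$ observations, if any, to one further label. That label contributes at most $re^{-cr}/n$ to $S$ and at most $r^2e^{-cr/2}/n$ to $S'$. Both are $O(1/n)$ uniformly in $r$. Thus, with absolute implied constants,
$$
S(m_0)=T+O(1/n),\qquad S'(m_0)=(a+\delta)T+O(1/n). \tag{7}
$$

(a) Take $\delta=d/n$ and $\kappa=(1+\delta)^2\kappa^*$, where $d$ is a constant. For large $n$ we have $\kappa\le9$ and $a+\delta\le6$. Make $m_0$ a solution by choosing
$$
\upsilon=\frac{m_0}{1-(1-tS(m_0))^{1/n}}.
$$
Since $1-tS(m_0)=e^{-m_0/\kappa}+O(1/n)$, we have $\upsilon=\kappa n+O(1)$. Eqs. 6 and 7 now give
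$$
S'/S-A/c=d/n+O(1/n)
$$
at $m_0$, with an implied constant independent of $d$. Fix $d$ larger than that constant. Then $\mu'(m_0)>1$ by Eq. 3, and Lemma 1(b) applies.

(b) Suppose the claim fails along a sequence $(n,\upsilon_n)$ with $n\to\infty$. Passing to a subsequence, we may assume that $\upsilon_n/n$ has a limit in $(\kappa^*,\infty]$.

**Case 1: the limit is a finite $\kappa$.** Use the construction above with a small fixed $\delta$. For each $m\in(0,1)$,
$$
\frac{\mu(m)-m}{1-m}\to w_5e^{-5(1-m)}+w_6e^{-6(1-m)}-T(m,\kappa).
$$
The limit vanishes at $m_0$ and has derivative $\delta T>0$ there. So Lemma 1(b) applies for large $n$, a contradiction.

**Case 2: $\kappa_n=\upsilon_n/n\to\infty$.** Let $j=\min(\lceil\sqrt{\kappa_n}\rceil,n)$, and take a sample with all counts in $[j,2j]$. At $m=1-1/j$, for large $n$,
$$
cS\ge(1-2/n)^n/j>1/\kappa_n\ge mR,
$$
so $\mu(m)>m$. If $j<n$, then at $m=1/2$ we have $S\le e^{-j/2}<1/(2\kappa_n+1)\le R$ for large $n$, so $\mu(1/2)<1/2$. If $j=n$, there is only one label, and Eq. 4 gives $\mu(m)<m$ for small $m>0$. Either way, Lemma 1(b) gives a contradiction. ∎

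### A.4 Results supporting uniqueness without clipping

The one-variable optimization below parallels Lemmas 7 and 10 of McCabe and Huang. The gain comes from treating the singletons separately.

**Lemma 7.** *If $n\ge3$ and $\Phi_1\ge\rho_nn$, then no solution is critical.*

*Proof.* Let $m\in(0,1)$ be a solution. By Eq. 3,
$$
1-\mu'(m)=\sum_u\hat p_uh(q_u),\qquad h(q)=(1-q)^{n-1}\big(A-(n+A)q\big).
$$
On $[0,1]$, the function $h$ strictly decreases up to $q=\frac{A+1}{n+A}$ and increases afterwards. Therefore
$$
\min_{[0,1]}h=-\Big(\frac{n-1}{n+A}\Big)^{n-1},\qquad h(q)>\Big(\frac{n+1}{n+A}\Big)^{n-1}\quad\text{for }0\le q<\frac{A-1}{n+A}.
$$

We claim that $1+\beta\ge2m$. This is clear for $m\le1/2$. For $m>1/2$, it follows from $1-\beta\le R=tS\le2c$. Consequently $A\ge1+2c$, and
$$
\frac{A-1}{n+A}\ge\frac{2c}{n+1+2c}>\frac cn,
$$
because $n-1\ge2>2c$. Singletons have $q_u=c/n$. Writing $\rho=\Phi_1/n$, we conclude that
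$$
1-\mu'(m)>\frac{\rho(n+1)^{n-1}-(1-\rho)(n-1)^{n-1}}{(n+A)^{n-1}}\ge0.\qquad∎
$$

**Lemma 8.** *Let $0\le\rho<1/(1+e^2)$. For large $n$, there are a sample with $\Phi_1\ge\rho n$ and a value $\upsilon\ge1$ such that $\mu'>1$ at a solution in $(0,1)$.*

*Proof.* Fix an integer $j\ge5$. Take $\lfloor(1-\rho)n/j\rfloor$ labels of count $j$, and let the other observations be singletons. At $c=2/j$, as $n\to\infty$,
$$
S\to\rho e^{-c}+(1-\rho)e^{-2},\qquad cS'\to c\rho e^{-c}+2(1-\rho)e^{-2}.
$$
As $j\to\infty$, the resulting limit of $cS'-(1+2t)S$ tends to $(1-\rho)e^{-2}-\rho>0$. Fix $j$ so large that $cS'>(1+2t)S$ for all large $n$.

As $\upsilon$ ranges over $[1,\infty)$, the value $R$ ranges over $(0,1-c^n]$. This interval contains $tS$, because $0<tS\le2/3$. So some $\upsilon$ makes $m=1-c$ a solution. Since $A\le1+2t$, Eq. 3 gives $\mu'(m)>1$. ∎

### A.5 Results supporting consistency

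Part (b) of the next lemma is the argument of McCabe and Huang's Lemma 3, with $D_n$ in place of the support size.

**Lemma 9.**

*(a) For every $m\in[0,1)$,*
$$
0\le\hat{\mathbb H}_m-c\,\hat{\mathbb H}^{plugin}-c\log\frac1c\le\frac{D_n}n\log\frac nc.
$$

*(b) Every solution satisfies $m\le\big(D_n+\sqrt{\upsilon D_n}\big)/n$.*

*(c) Every solution satisfies $c\ge m^2/\upsilon$.*

*Proof.* (a) Lemma 2 gives $q\le\frac q{1-(1-q)^n}\le q+\frac1n$ on $(0,1]$. Set $q=q_u$, multiply by $-\log q_u\in[0,\log(n/c)]$, and sum over $u$.

(b) By Lemma 2,
$$
\frac{nm^2}{\upsilon+nm}\le mR=\sum_uq_u(1-q_u)^n\le\frac{D_n}n.
$$
Hence $(nm)^2\le D_n\,nm+\upsilon D_n$, which implies the claim.

(c) We have $c\ge cS=mR\ge mz$. ∎

The next fact is known (see Chen et al., 2013). We include a short proof.

**Lemma 10.** *If $\mathbb H(P)<\infty$, then $D_n\log n/n\to0$ almost surely.*

*Proof.* Let $Y_i=-\log p_{x_i}$, which is integrable. At most $\sqrt n$ labels have probability at least $n^{-1/2}$, and a draw of any other label has $2Y_i>\log n$. So for fixed $L$ and large $n$,
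$$
\frac{D_n\log n}n\le\frac{\log n}{\sqrt n}+\frac2n\sum_{i=1}^nY_i\mathbf 1_{Y_i>L}.
$$
Apply the strong law of large numbers, and let $L\to\infty$ through the integers. ∎

**Lemma 11.** *Theorem 4(b) holds with $\upsilon_n=\min(f(n),n^{3/2})$.*

*Proof.* Choose $3\le n_1<n_2<\cdots$ with $\upsilon_{n_k}\ge8^kn_k\log n_k$, and let $\varepsilon_k=2^{-k}/\log n_k$. Then $\sum_k\varepsilon_k<1$. Also $\varepsilon_k\ge n_k^{-1/2}$, because $\upsilon_{n_k}\le n_k^{3/2}$.

Let $P$ spread mass $\varepsilon_k$ uniformly over a block of $n_k^3$ labels for each $k$, and place the remaining mass on one further label. Block $k$ contributes $\varepsilon_k\log(n_k^3/\varepsilon_k)\le3.5\cdot2^{-k}$ to the entropy. So $0<\mathbb H(P)<\infty$.

Take $n=n_k$. The number of draws from block $k$ is binomial with mean $n\varepsilon_k\ge\sqrt n$. The probability that some label in this block is drawn twice is at most $1/n$. Hence $\Phi_1\ge n\varepsilon_k/2$ with probability tending to one. On this event,
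$$
S(m)\ge\frac{\Phi_1}n\Big(1-\frac1n\Big)^n\ge\frac{\varepsilon_k}8\qquad\text{for all }m\in[0,1],
$$
so every solution satisfies
$$
c=\frac{mR}S\le\frac{8n}{\upsilon_n\varepsilon_k}\le8\cdot4^{-k}.
$$
For $k\ge2$, Lemma 9(c) then gives $c\ge1/(4n^{3/2})$. By Lemma 9(a),
$$
0\le\hat{\mathbb H}_m\le c\,\hat{\mathbb H}^{plugin}+c\log\frac1c+\frac{D_n}n\log(4n^{5/2}).
$$
By Lemma 10 and plugin consistency, the right side tends to zero in probability, uniformly over solutions. ∎

**Lemma 12.** *Almost surely, $m_n\to0$ in cases (a) and (c) of Theorem 5, and $m_n\to1$ in case (b).*

*Proof.* Work on the almost sure event that $\hat p_u\to p_u$ for all $u$. Let $F(\tau)=\sum_u\tau p_ue^{-\tau p_u}$, and define $\hat F$ in the same way from $\hat p$. The derivative of $xe^{-x}$ with respect to $\log x$ has absolute value at most one, so
$$
\sup_{\tau\ge0}|\hat F(\tau)-F(\tau)|\le\sum_u|\log(\hat p_u/p_u)|\to0.
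$$

(a) Suppose $m_n\to m_\infty>0$ along a subsequence. By Lemma 2,
$$
\frac{n^2m_n^2}{\upsilon_n+n}\le nm_nR=n(1-m_n)S\le\hat F\big(n(1-m_n)\big).
$$
The lower limit of the left side exceeds $m_\infty^2\Lambda(P)$. The right side tends to zero if $m_\infty<1$, and has upper limit at most $\Lambda(P)$ if $m_\infty=1$. Both cases are contradictory.

(b) Let $\tau_0$ maximize $F$. At $m=1-\tau_0/n$, we have $ncS\to\Lambda(P)$, whereas $nmR\le n^2/\upsilon_n\to1/\lambda<\Lambda(P)$. So $\mu(m)>m$ eventually, and the largest solution exceeds $1-\tau_0/n$.

(c) Fix $m\in(0,1)$. Then $cS\le\exp(-nc\min_u\hat p_u)$ decays exponentially, whereas $mR\ge m^2/\upsilon_n=e^{-o(n)}$. So $\mu(m)<m$ eventually, and the smallest solution is less than $m$. ∎
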